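# Horizon-Free Regret for Linear MDPs with Optimal Dependence on Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The horizon-free regret bound for episodic linear Markov decision processes (MDPs) requires the dynamics to be exactly linear and exactly time-homogeneous. We determine the cost of relaxing both requirements. Let the true dynamics vary arbitrarily over the $H$ steps of an episode, within relative error $\zeta$ of an unknown $d$-dimensional linear MDP. We show that the optimal long-run regret per episode is $\Theta(\min\{d\zeta,\sqrt H\zeta,1\})$, with no logarithmic factor. For fixed $d$ and $\zeta$, this rate is reached after $\mathrm{polylog}(H)$ episodes. The same algorithm has regret $\widetilde O(d^{2.5}\sqrt K+d^3\zeta K)$ over $K$ episodes. The proof combines (1) a structural theorem showing that the expected total absolute deviation of the optimal value *along a trajectory* is $O(d)$, for any horizon and any number of states, and (2) a confidence set whose tolerance follows the observed deviations.

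## 1 Introduction

A regret bound in reinforcement learning (RL) is called horizon-free if it grows at most polylogarithmically with the horizon $H$ when the total reward is normalized to one. Zhang, Lee, Chen and Du (2024) proved the first such bound for linear MDPs, namely $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$. Their algorithm shares samples between steps, so it relies on one exactly linear kernel governing the whole episode.

Models are rarely exact. Guarantees for misspecified linear MDPs measure the error in total variation and multiply it by at least $H$ (Jin et al., 2020). They give nothing for a long episode in which every transition probability is wrong by one percent. This raises the following question.

> ***How much relative error in the model can horizon-free learning tolerate?***

A relative error $\zeta$ shifts the expected next value by up to $\zeta$ times its mean absolute deviation. The law of total variance bounds the sum of these deviations only by $O(\sqrt H)$. Zhang et al. (2024) showed that the optimal value moves by $O(d)$ in total when the state is *fixed* and time passes. We need to know how far it moves when the state follows a *trajectory*.

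**Contributions.** We answer the question up to an absolute constant. Put
$$\kappa=\min\{d,\sqrt H\},\qquad \iota=\log(4dKH/\delta).$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

**Theorem 1.** *Suppose the true MDP is within relative error $\zeta$ of a time-homogeneous linear MDP (Assumptions 1–3). With probability at least $1-\delta$, Algorithm 1 satisfies both*
$$\mathrm{Regret}(K)\le C\big(d^{2.5}\sqrt{K\iota}+d^2\kappa\zeta K\big)\iota^2 \tag{1}$$
*and*
$$\mathrm{Regret}(K)\le (2d\iota)^{Cd^2}\sqrt K+C\kappa\zeta K. \tag{2}$$

**Theorem 2.** *Let $d\ge3$, $H\ge2$ and $K\ge1$. Every algorithm has expected regret at least $\min\{\kappa\zeta,1\}K/40$ on some instance satisfying Assumptions 1–3. This holds even if the algorithm is given the nominal linear MDP and the true MDP is time-homogeneous.*

Thus the linear term in (2) is optimal, and it stops growing with the horizon at $H=d^2$. The theorems also give the exact power of $H$ for weaker notions of error.

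**Corollary 1.** *Let $p\in[1,\infty]$. In place of Assumption 3, suppose that the rewards are exact and that each true transition has a density, relative to the nominal one, within $\xi$ of $1$ in $L^p$. Then Theorem 1 holds with $\zeta=\xi H^{1/p}$. For $d\ge3$ and $H\ge2$, every algorithm has expected regret at least $\min\{\xi H^{1/p},1\}K/5$ on some such instance.*

A known MDP is a linear mixture MDP of dimension one. Theorem 2 with $d\ge\sqrt H$ therefore shows that misspecified linear *mixture* MDPs cost $\Omega(\min\{\sqrt H\zeta,1\})$ per episode, even in dimension one. Under relative error, linear MDPs remain horizon-free and linear mixture MDPs do not.

The main technical ingredient is the following bound.

**Theorem 3.** *Consider a time-homogeneous MDP with nonnegative rewards whose transition matrix has rank at most $d$. For every horizon, policy $\pi$ and initial state,*
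$$\mathbb E_\pi\sum_{h=1}^H\big|V^*_{h+1}(s_{h+1})-P_{s_h,a_h}V^*_{h+1}\big|\le 16\,d\,V_1^*(s_1).$$
*The order $d$ cannot be improved.*

Algorithm 1 needs an upper bound on $\zeta$. Like the algorithm of Zhang et al. (2024), it is not computationally efficient. We do not know whether the optimal linear term of (2) can be combined with a $\mathrm{poly}(d)$ coefficient on $\sqrt K$. Theorem 3 is proved in Appendix A, Theorem 1 in Appendix B, and the remaining claims in Appendix C.

### 1.1 Related Works

**Horizon-free RL.** Following a question of Jiang and Agarwal (2018), horizon-free bounds were obtained for tabular MDPs (Wang et al., 2020), linear mixture MDPs (Zhang et al., 2021; Zhou and Gu, 2022), linear stochastic shortest paths (Chen et al., 2022) and linear MDPs (Zhang et al., 2024). All assume an exact model. From the last paper we take the bound on $V_h^*-V_{h+1}^*$, the doubling segments and the quadratic lifting of features.

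**Misspecified linear models.** With total variation error $\xi$ and rewards scaled by $1/H$, Jin et al. (2020) incur additional regret $\widetilde O(\xi dHK)$. Zanette et al. (2020) and Vial et al. (2022) improve this in other respects, but keep a polynomial dependence on $H$. Already in linear bandits, a polynomial number of samples forces the error to be amplified by about $\sqrt d$ (Du et al., 2020; Lattimore et al., 2020).

**Relative perturbations and total deviation.** With $S$ states, a relative error $\zeta$ changes stationary distributions (O'Cinneide, 1993) and values of stationary policies (Zhang et al., 2022) by a factor $e^{O(S\zeta)}$. The result closest to Theorem 3 is due to Zhou, Zhang, Fazel and Du (2026). They bound the same total deviation by $2S$ in tabular MDPs, using the potential $2\sum_{u\in\mathcal S}\min\{V_h^*(s),V_h^*(u)\}$. Our potential has the same form. The new step is to replace their $S$ levels, one per state, by $2d-1$ levels.

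## 2 Preliminaries

**Episodic MDPs.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and their sizes enter no bound. At step $h\in[H]$, action $a$ in state $s$ yields a reward in $[0,1]$ with mean $r_h(s,a)$ and a next state drawn from $P_{h,s,a}$. We write $V_h^\pi$ and $V_h^*$ for the value functions of this *true* MDP.

**The learning process.** In episode $k\in[K]$, the learner is given a state $s_1^k$ and runs a policy $\pi^k$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

**Key assumptions.** We compare the true MDP with an unknown time-homogeneous *nominal* MDP. It has kernel $\bar P$, rewards $\bar r\ge0$ and optimal values $\bar V_h^*,\bar Q_h^*$.

**Assumption 1 (Bounded values).** $V_1^*(s)\le1$ and $\bar V_1^*(s)\le1$ for all $s$.

**Assumption 2 (Linear nominal MDP).** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$ such that $\bar r(s,a)=\phi(s,a)^\top\theta_r$ and $\bar P_{s,a}=\mu\phi(s,a)$. Here $\|\theta_r\|_2\le\sqrt d$, and $\|\mu^\top v\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$.

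**Assumption 3 (Relative error).** For all $h,s,a$,
$$|r_h(s,a)-\bar r(s,a)|\le\zeta\Big(\bar r(s,a)+\frac1H\Big),\qquad \sum_{s'}\Big(|P_{h,s,a}(s')-\bar P_{s,a}(s')|-\zeta\bar P_{s,a}(s')\Big)^+\le\frac\zeta H.$$

This allows every probability to be multiplied by a factor in $[1-\zeta,1+\zeta]$, with a further unrestricted error of mass $\zeta/H$. The true kernel may have full rank and may differ at every step.

**Notation.** Let $x^+=\max\{x,0\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. For a distribution $p$ and a function $v$ on $\mathcal S$, let $pv=\sum_sp(s)v(s)$ and
$$\mathbb V(p,v)=p(v-pv)^2,\qquad \mathbb D(p,v)=p|v-pv|.$$
Scalar functions act on $v$ entrywise.

## 3 Technique Overview

### 3.1 Technical Challenge

**Variation in time does not control variation along a path.** The structural lemma of Zhang et al. (2024) holds whenever all transition distributions lie below one measure of mass $O(d)$. That property is too weak for Theorem 3.

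**Example 1.** Take states $x_1,\dots,x_H$ and a sink. From $x_i$ with $i<H$, move to $x_{i+1}$ with probability $1/H$ and otherwise to the sink. State $x_H$ pays $1$ and leads to the sink. All rows lie below a measure of mass $2$, but the total deviation from $x_1$ is $2(1-1/H)(H-1)V_1^*(x_1)$.

The same numbers arise with two states, for the value of a policy that takes this risk $H-1$ times before collecting its reward. So the proof must use both the rank and the optimality of the values.

**Extrapolation amplifies the error.** A regression bounds the bias at a new feature by the deviations on *past* data, multiplied by a power of $d$. This is enough for (1). For (2), the bias at each step must be charged to the deviation at that same step.

### 3.2 Our Methods

**Technique 1: a few monotone levels.** To each transition and each step we attach the interval of values that the transition straddles. A diagonal dominance argument shows that there cannot be $2d$ disjoint intervals that move upward in time. Hence $2d-1$ nonincreasing levels $q_i(h)$ meet all the intervals. The concave potential $8\sum_i\min\{x,q_i(h)\}$ then pays for every deviation.

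**Technique 2: tolerance from observed deviations.** We allow each sample a Bellman residual proportional to $\zeta$ times its observed change in value. We test this on all quadratically defined subsets of the data. The deviation is within a factor two of a quadratic function of the feature. So one test selects the samples on which the Bellman error exceeds its allowance, and the total excess is only of order $\sqrt K$.

**Technique 3: a one-sided potential lemma.** The excess is the positive part of a linear function of the lifted feature. We transfer its bound from past samples to new ones by grouping features of nearly equal direction, in a norm adapted to the data. This step causes the factor $(2d\iota)^{Cd^2}$.

## 4 Algorithm

The algorithm maximizes the initial value over a confidence set of value parameters, as in Zanette et al. (2020). The set is defined by a net of tests, as in Zhang et al. (2021).

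**Value class.** Let
$$\mathcal W=\{w\in\mathbb R^d:\|w\|_2\le2\sqrt d,\ \ 0\le\phi(s,a)^\top w\le1\ \ \forall s,a\},\qquad V_w(s)=\max_a\phi(s,a)^\top w.$$
Split $[H]$ into the segments $\mathcal H_j=\{h\in[H]:2^{j-1}\le H-h+1<2^j\}$. There are at most $2\iota$ nonempty segments, and $|\mathcal H_j|\le H-h+1$ for $h\in\mathcal H_j$. Let $\mathcal D_j^k$ index the samples $(s_i,a_i,R_i,s_i')$ collected at steps in $\mathcal H_j$ before episode $k$.

**Confidence region.** Write $\phi_i=\phi(s_i,a_i)$ and $\psi_i=\frac12(1,\phi_i)\otimes(1,\phi_i)$, so that $\|\psi_i\|_2\le1$. Let $\epsilon=1/(KH)$, and let $\mathcal N$ be a smallest $\epsilon$-net of the ball of radius $14d^2$ in $\mathbb R^{(d+1)^2}$. For $w,w'\in\mathcal W$ and $\sigma\in\{\pm1\}$, define
$$\hat m_i=R_i+|V_{w'}(s_i')-\phi_i^\top w|+\frac1H,\qquad y_i=\sigma\big(\phi_i^\top w-R_i-V_{w'}(s_i')\big)-6\zeta\hat m_i,$$
$$L_j^k(w,w')=\max_{u\in\mathcal N,\ \sigma=\pm1}\ \sum_{i\in\mathcal D_j^k}\mathbb 1\{u^\top\psi_i>0\}\,y_i.$$

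> **Algorithm 1.** Set $\lambda=\sqrt{d\iota/K}$ and $\beta=C_1\lambda dK$, with $C_1$ from Lemma 7. For $k=1,\dots,K$:
>
> 1. Let $\mathcal U^k$ be the set of $(w_1,\dots,w_H)\in\mathcal W^H$ such that, with $w_{H+1}=0$, for every $j$ and $h\in\mathcal H_j$,
> $$0\le V_{w_h}-V_{w_{h+1}}\le\frac d{H-h+1},\qquad L_j^k(w_h,w_{h+1})\le\beta.$$
> 2. Choose $w^k\in\mathcal U^k$ maximizing $V_{w_1}(s_1^k)$. If $\mathcal U^k$ is empty, take $w^k=0$.
> 3. Run the policy $\pi_h^k(s)\in\arg\max_a\phi(s,a)^\top w_h^k$.

## A Technical Lemmas

**Lemma 1 (a standard form of Freedman, 1975).** *Let $X_i$ be martingale differences with $|X_i|\le b$ and conditional variances $\nu_i$. Fix $0<t\le1/b$ and $\Gamma>0$. With probability at least $1-e^{-\Gamma}$, we have $\sum_{i\le n}X_i\le t\sum_{i\le n}\nu_i+\Gamma/t$ for all $n$.*

The next lemma is due to Zhang et al. (2024), with $2d$ in place of $d$.

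**Lemma 2.** $0\le\bar V_h^*-\bar V_{h+1}^*\le d/(H-h+1)$.

*Proof.* Monotonicity of $\bar V^*_h$ and $\bar Q^*_h$ follows from $\bar r\ge0$ and time-homogeneity. Let $l_h=\|\bar Q_h^*-\bar Q_{h+1}^*\|_\infty$, with $\bar Q_{H+1}^*=0$. The Bellman operator is nonexpansive, so $l_h$ is nondecreasing in $h$.

Choose at most $d$ pairs $(s_i,a_i)$ whose features form a basis of maximal volume for the span of all features. By Cramer's rule, every feature has coordinates in $[-1,1]$ in this basis. Since $\bar Q_h^*-\bar Q_{h+1}^*$ is linear and nonnegative, $l_h\le\sum_i(\bar Q_h^*-\bar Q_{h+1}^*)(s_i,a_i)$. Hence $(H-h+1)l_h\le\sum_{h'}l_{h'}\le d$. ∎

For the next two lemmas, let $\mathcal P$ be a finite set of distributions on $\mathcal S$ whose span has dimension at most $d$. Let $v_1\ge v_2\ge\dots\ge v_H\ge0$ be functions on $\mathcal S$.

An *item* is a pair $\alpha=(t,p)\in[H]\times\mathcal P$ with $D_\alpha:=\mathbb D(p,v_t)>0$. Define
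$$J_\alpha(y)=\min\{pv_t,y\}-p\min\{v_t,y\}=\begin{cases}p(y-v_t)^+,&y\le pv_t,\\ p(v_t-y)^+,&y\ge pv_t.\end{cases}$$
This function is continuous and unimodal, with maximum $D_\alpha/2$ at $pv_t$. It vanishes outside $[0,\max v_1]$. Thus $\{y:J_\alpha(y)\ge D_\alpha/8\}$ is an interval $[a_\alpha,b_\alpha]$ containing $pv_t$, and $J_\alpha=D_\alpha/8$ at both ends.

For items $\alpha=(t,p)$ and $\alpha'=(t',p')$, write $\alpha\prec\alpha'$ if $t\le t'$ and $b_\alpha<a_{\alpha'}$. This is a strict partial order.

**Lemma 3.** *Every chain has at most $2d-1$ items.*

*Proof.* Suppose $\alpha_1\prec\dots\prec\alpha_{2d}$. Write $\alpha_i=(t_i,p_i)$, with deviation $D_i$ and interval $[a_i,b_i]$. Define
$$g_j^\uparrow(s)=\int_{a_j}^{b_j}\mathbb 1\{v_{t_j}(s)>y\}\,dy,\qquad g_j^\downarrow(s)=\int_{a_j}^{b_j}\mathbb 1\{v_{t_j}(s)\le y\}\,dy.$$
The sum $g_j^\uparrow+g_j^\downarrow$ is constant.

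For $j>i$ we have $v_{t_j}\le v_{t_i}$, and the intervals are disjoint and lie above $b_i$. Hence $\sum_{j>i}g_j^\uparrow\le(v_{t_i}-b_i)^+$. In the same way, $\sum_{j<i}g_j^\downarrow\le(a_i-v_{t_i})^+$. Therefore
$$e_i:=\sum_{j<i}p_ig_j^\downarrow+\sum_{j>i}p_ig_j^\uparrow\le\frac{D_i}4. \tag{3}$$
Integrating only over the part of $[a_i,b_i]$ above the mean, or only over the part below it, gives
$$p_ig_i^\uparrow\ge\frac{D_i}2-\frac{D_i}8=\frac{3D_i}8,\qquad p_ig_i^\downarrow\ge\frac{3D_i}8. \tag{4}$$

Consider the $d\times d$ matrix
$$M_{kl}=(p_{2k}-p_{2k-1})(g_{2l-1}^\uparrow+g_{2l}^\uparrow).$$
Fix $k$ and put $i=2k-1$. For $j\le i$, rewrite $(p_{i+1}-p_i)g_j^\uparrow$ as $(p_i-p_{i+1})g_j^\downarrow$. The diagonal entry then contains the terms $p_ig_i^\downarrow$ and $p_{i+1}g_{i+1}^\uparrow$. Every other term in row $k$ appears, up to sign, exactly once in $e_i+e_{i+1}$. By (3) and (4),
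$$M_{kk}-\sum_{l\ne k}|M_{kl}|\ge p_ig_i^\downarrow+p_{i+1}g_{i+1}^\uparrow-e_i-e_{i+1}\ge\frac{D_i+D_{i+1}}8>0.$$
So $M$ is nonsingular, and the $d$ vectors $p_{2k}-p_{2k-1}$ are linearly independent. They lie in the subspace of $\mathrm{span}(\mathcal P)$ with coordinate sum zero, which has dimension at most $d-1$. This is a contradiction. ∎

**Lemma 4.** *There are concave, nondecreasing, $16d$-Lipschitz functions $F_1\ge\dots\ge F_H$ on $[0,\infty)$, with $F_t(0)=0$, such that*
$$\mathbb D(p,v_t)\le F_t(pv_t)-pF_t(v_t)\qquad\text{for all }t\in[H],\ p\in\mathcal P.$$

*Proof.* Following Mirsky (1971), let the height of an item be the length of the longest chain ending at it. By Lemma 3, heights lie in $[2d-1]$.

Let $q_i(t)$ be the least $b_\alpha$ over items of height $i$ and time at most $t$. If there is no such item, let $q_i(t)=\max v_1$. Then $q_i(t)$ is nonnegative and nonincreasing in $t$.

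Let $\alpha'=(t,p)$ have height $i$. Every item $\alpha$ of height $i$ and time at most $t$ has $b_\alpha\ge a_{\alpha'}$, since otherwise $\alpha\prec\alpha'$. Thus $q_i(t)\in[a_{\alpha'},b_{\alpha'}]$. Set
$$F_t(x)=8\sum_{l=1}^{2d-1}\min\{x,q_l(t)\}.$$
Then $F_t(pv_t)-pF_t(v_t)\ge8J_{\alpha'}(q_i(t))\ge D_{\alpha'}$. If $\mathbb D(p,v_t)=0$, the claim is Jensen's inequality. ∎

**Proof of Theorem 3.** Apply Lemma 4 to the rows of $P$ and to $v_h=V_{h+1}^*$. Since $P_{s,a}V_{h+1}^*\le V_h^*(s)$, the expected deviation at step $h$ is at most
$$\mathbb E_\pi\big[F_h(V_h^*(s_h))-F_h(V_{h+1}^*(s_{h+1}))\big].$$
Because $F_h\ge F_{h+1}\ge0$, these terms sum to at most $F_1(V_1^*(s_1))\le16dV_1^*(s_1)$. Tightness is shown in Appendix C. ∎

The next proof uses online $\ell_1$ Lewis weights (Cohen and Peng, 2015; Woodruff and Yasuda, 2023).

**Lemma 5.** *Let $x_{k,h},u_{k,h}\in\mathbb R^n$, where $k\in[K]$ and $h$ takes at most $H$ values. Let $\rho,B,b\ge1$ and $L=n\log(1+\rho KH)$. Suppose that for all $k,h$,*
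$$\|x_{k,h}\|_2\le1,\qquad\|u_{k,h}\|_2\le\rho,\qquad\sum_{k'<k}\sum_{h'}|u_{k,h}^\top x_{k',h'}|\le B.$$

*(i) We have $\sum_k\min\{1,\sum_h|u_{k,h}^\top x_{k,h}|\}\le8BL$.*

*(ii) Suppose also that $\sum_{k'<k}\sum_{h'}(u_{k,h}^\top x_{k',h'})^+\le b$ for all $k,h$. Then for every $\eta\in(0,1]$,*
$$\sum_k\min\Big\{1,\sum_h(u_{k,h}^\top x_{k,h})^+\Big\}\le4L(1+3\eta B)+4b(1+3L)(5/\eta)^n\log(1+2B\rho KH).$$

*Proof.* Discard the vectors $x_{k,h}$ that are zero. Set $\Lambda_1=\rho^{-2}I$ and
$$\tau_{k,h}=\|x_{k,h}\|_{\Lambda_k^{-1}},\qquad T_k=\sum_h\tau_{k,h},\qquad\Lambda_{k+1}=\Lambda_k+\sum_h\frac{x_{k,h}x_{k,h}^\top}{\tau_{k,h}}.$$
For $k'<k$ and any $u$, Cauchy–Schwarz gives $|u^\top x_{k',h}|\le\tau_{k',h}\|u\|_{\Lambda_k}$. Expanding $\|u\|_{\Lambda_k}^2$ and dividing by $\|u\|_{\Lambda_k}$ yields
$$\|u\|_{\Lambda_k}\le\|u\|_2/\rho+\sum_{k'<k}\sum_h|u^\top x_{k',h}|.$$
It follows that $\|u_{k,h}\|_{\Lambda_k}\le2B$ and that $\log(\det\Lambda_{K+1}/\det\Lambda_1)\le2L$. Also $\det\Lambda_{k+1}\ge(1+T_k)\det\Lambda_k$. Since $\min\{1,x\}\le2\log(1+x)$, we obtain $\sum_k\min\{1,T_k\}\le4L$. Part (i) follows from $|u_{k,h}^\top x_{k,h}|\le2B\tau_{k,h}$.

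For (ii), start a new epoch whenever $\det\Lambda_k$ exceeds twice its value at the start of the current epoch. There are at most $1+3L$ epochs. In an epoch with initial matrix $\Lambda$, we have $\Lambda\preceq\Lambda_k\preceq2\Lambda$.

Give each $x_{k,h}$ in the epoch the mass $t_{k,h}=\|x_{k,h}\|_{\Lambda^{-1}}\le\min\{\sqrt2\tau_{k,h},\rho\}$. Partition the unit sphere of this norm into at most $(5/\eta)^n$ cells of diameter at most $\eta$. Assign $x_{k,h}$ to the cell containing $x_{k,h}/t_{k,h}$.

Let $W$ be the mass assigned to that cell in earlier episodes of the epoch. Compare $x_{k,h}/t_{k,h}$ with the mass-weighted average of those earlier directions. This gives
$$\frac{(u_{k,h}^\top x_{k,h})^+}{t_{k,h}}\le2B\eta+\min\Big\{2B,\frac bW\Big\}\le2B\eta+\frac{2b}{W+1/(2B)}.$$
The first term contributes at most $\sum_k\min\{1,3\eta BT_k\}\le4L(1+3\eta B)$ in total. If an episode raises the mass of a cell from $W$ to $W'$, the second term, truncated at one, contributes at most
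$$4b\log\frac{W'+1/(2B)}{W+1/(2B)}.$$
For each cell and epoch, these contributions telescope to at most $4b\log(1+2B\rho KH)$. ∎

## B Regret Analysis (Proof of Theorem 1)

We may assume that
$$\lambda\le c\quad\text{and}\quad\kappa\zeta\le c \tag{5}$$
for a small absolute constant $c\le1/128$. Otherwise both bounds follow from $\mathrm{Regret}(K)\le K$.

For a pair $(s,a)$ and a function $v:\mathcal S\to[0,1]$, define
$$m=\bar r+\mathbb D(\bar P,v)+\frac1H,\qquad z=\bar r+\mathbb V(\bar P,v)+\frac{\mathbb D(\bar P,v)}d+\frac1H,$$
where we suppress $(s,a)$. Clearly $m\le dz$. Also $\mathbb D\le\sqrt{\mathbb V}\le\frac{\sqrt H}2(\mathbb V+1/H)$. Hence
$$m\le2\kappa z. \tag{6}$$
Assumption 3 gives, for every function $g$,
$$|(P_h-\bar P)g|\le\zeta\bar P|g|+\zeta\|g\|_\infty/H. \tag{7}$$
Let $(R,s')$ be the true reward and next state at $(h,s,a)$. Applying (7) to $v-\bar Pv$ and to its square, and using $R^2\le R$, we get
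$$|r_h+P_hv-\bar r-\bar Pv|\le2\zeta m,\qquad\mathbb E\big[R^2+(v(s')-\bar Pv)^2\big]\le2z. \tag{8}$$

The next lemma transfers the potential of Lemma 4 to the true dynamics.

**Lemma 6.** *Let $1\ge v_1\ge\dots\ge v_H\ge0$. There are increasing $2$-Lipschitz functions $f_1\ge\dots\ge f_H$ on $[0,2]$, with $f_t(0)=0$, such that for all $t,h,s,a$ and $x\in[0,1]$,*
$$z(s,a,v_t)\le32\big[f_t(x)-P_{h,s,a}f_t(v_t)\big]+64\big(\bar r(s,a)+\bar P_{s,a}v_t-x\big)^++\frac2H.$$

*Proof.* Take $F_t$ from Lemma 4 for the rows of $\bar P$, and set $f_t(x)=x-x^2/8+F_t(x)/(16d)$. Its slope lies in $[1/2,2]$. Dropping the index $t$,
$$f(\bar r+\bar Pv)-\bar Pf(v)\ge\frac{\bar r}2+\frac{\mathbb V}8+\frac{\mathbb D}{16d}\ge\frac{z-1/H}{16}.$$
The first term on the left is at most $f(x)+2(\bar r+\bar Pv-x)^+$. By (7) with $g=f(v)-f(\bar Pv)$, together with (5) and (6), we have $|(P_h-\bar P)f(v)|\le2\zeta m\le z/32$. Rearranging proves the claim. ∎

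### B.1 The Successful Event

Call $(w,w')\in\mathcal W^2$ *admissible* for segment $j$ if $V_w\le V_{w'}+d/|\mathcal H_j|$. For a sequence in $\mathcal U^k$, each pair $(w_h,w_{h+1})$ with $h\in\mathcal H_j$ is admissible. Given $k$, $j$ and $(w,w')$, write
$$v=V_{w'},\qquad\Delta=w-\theta_r-\mu^\top v,\qquad\mathcal E=\sum_i|\phi_i^\top\Delta|.$$
Sums over $i$ range over $\mathcal D_j^k$. Let $m_i,z_i$ be the values of $m,z$ at $(s_i,a_i,v)$. Let $\bar y_i$ be the mean of $y_i$ over the reward and next state of sample $i$, with $(w,w')$ held fixed.

**Lemma 7.** *There is an absolute constant $C_1\ge1$, independent of $c$, such that the following event $\mathcal G$ has probability at least $1-\delta/2$. For all $k,j$, all admissible pairs, all $u\in\mathcal N$ and both signs $\sigma$,*
$$\sum_iz_i\le C_1(dK+\mathcal E),\qquad\Big|\sum_i\mathbb 1\{u^\top\psi_i>0\}(y_i-\bar y_i)\Big|\le C_1\lambda(dK+\mathcal E). \tag{9}$$

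*Proof.* First take $w,w'$ in an $\epsilon$-net of $\mathcal W$ of size at most $(1+4\sqrt d/\epsilon)^d$. We apply Lemma 1 with $\Gamma=Cd^2\iota$. This covers a union bound over both nets, the segments, the signs and both tails.

Apply Lemma 6 to the constant sequence $v$, with $t=1$ and $x=v(s_i)$. A segment consists of consecutive steps, so each episode telescopes:
$$\sum_i\big[f(v(s_i))-P_if(v)\big]\le2K+\sum_i\big[f(v(s_i'))-P_if(v)\big].$$
Here $P_i$ is the true transition of sample $i$. The martingale on the right has increments bounded by $2$. By (8), their conditional variances are at most $8z_i$. Lemma 1 with parameter $1/512$ bounds the martingale by $\sum_iz_i/64+512\Gamma$. Therefore
$$\sum_iz_i\le132K+128\sum_i\big(\bar r_i+\bar P_iv-v(s_i)\big)^++2^{15}\Gamma. \tag{10}$$

The variable $y_i$ is $2$-Lipschitz in each of $R_i$ and $v(s_i')$. Hence $|y_i-\bar y_i|\le4$, and its conditional variance is at most $16z_i$ by (8). Lemma 1 with parameter $\lambda$ gives
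$$\Big|\sum_i\mathbb 1\{u^\top\psi_i>0\}(y_i-\bar y_i)\Big|\le16\lambda\sum_iz_i+\Gamma/\lambda. \tag{11}$$

Moving $w,w'$ by $\epsilon$ changes each summand in (10) and (11) by $O(\epsilon)$. There are at most $1/\epsilon$ summands. Both inequalities therefore hold on all of $\mathcal W^2$, up to an additive absolute constant.

For an admissible pair,
$$\bar r_i+\bar P_iv=\phi_i^\top w-\phi_i^\top\Delta\le v(s_i)+d/|\mathcal H_j|+|\phi_i^\top\Delta|.$$
So the sum of positive parts in (10) is at most $dK+\mathcal E$. Finally, $\Gamma=C\lambda^2dK$ and $\lambda dK\ge1$, which gives (9). ∎

### B.2 Regret Decomposition

We first bound the mean of the test statistic. For any pair $(w,w')$, the triangle inequality gives
$$\tfrac12\mathbb D(\bar P_i,v)\le\bar P_i|v-\phi_i^\top w|\le\mathbb D(\bar P_i,v)+\bar r_i+|\phi_i^\top\Delta|.$$
By (7), Assumption 3 and $\zeta\le1/4$, the conditional mean of $\hat m_i$ lies between $m_i/3$ and $3m_i+2|\phi_i^\top\Delta|$. Together with (8), this yields
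$$\sigma\phi_i^\top\Delta-12\zeta|\phi_i^\top\Delta|-20\zeta m_i\le\bar y_i\le\sigma\phi_i^\top\Delta. \tag{12}$$

Write $V_h^k=V_{w_h^k}$.

**Lemma 8.** *On $\mathcal G$, the set $\mathcal U^k$ is nonempty and $V_1^k(s_1^k)\ge\bar V_1^*(s_1^k)$ for all $k$.*

*Proof.* The vectors $w_h^*=\theta_r+\mu^\top\bar V_{h+1}^*$ lie in $\mathcal W$ and satisfy $V_{w_h^*}=\bar V_h^*$. They meet the first constraint of Algorithm 1 by Lemma 2. Each consecutive pair has $\Delta=0$. So (9) and (12) give $L_j^k(w_h^*,w_{h+1}^*)\le\beta$. ∎

Let $\Delta_h^k=w_h^k-\theta_r-\mu^\top V_{h+1}^k$. Define the excess Bellman error at a step, and its truncated total, by
$$o_h^k=\Big(|\phi(s_h^k,a_h^k)^\top\Delta_h^k|-80\zeta\,m(s_h^k,a_h^k,V_{h+1}^k)\Big)^+,\qquad Y_k=\min\Big\{1,\sum_{h=1}^Ho_h^k\Big\}.$$
Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes and $s_1^k$. The regret of episode $k$ is
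$$(V_1^*-\bar V_1^*)+(\bar V_1^*-V_1^k)+(V_1^k-V_1^{\pi^k}), \tag{13}$$
evaluated at $s_1^k$. The middle term is nonpositive on $\mathcal G$. The next two lemmas, proved in Appendix B.4, control the other terms.

**Lemma 9.** *At $s_1^k$, we have $V_1^*-\bar V_1^*\le C\kappa\zeta$ and $V_1^k-V_1^{\pi^k}\le2\mathbb E_kY_k+C\kappa\zeta$.*

**Lemma 10.** *On $\mathcal G$, the sum $\sum_kY_k$ obeys both bounds (1) and (2).*

### B.3 Putting All Pieces Together

The conditional variance of $Y_k$ is at most $\mathbb E_kY_k$. By Lemma 1 with parameter $1/2$, with probability at least $1-\delta/2$,
$$\sum_k\mathbb E_kY_k\le2\sum_kY_k+4\iota.$$
On this event and $\mathcal G$, (13) and Lemmas 8 and 9 give
$$\mathrm{Regret}(K)\le4\sum_kY_k+8\iota+C\kappa\zeta K.$$
Lemma 10 completes the proof of Theorem 1. ∎

### B.4 Missing Proofs

#### B.4.1 Proof of Lemma 9

Run the true optimal policy in the true MDP, and let $z_h=z(s_h,a_h,\bar V_{h+1}^*)$. Apply Lemma 6 with $v_h=\bar V_{h+1}^*$ and $x=\bar V_h^*(s_h)$. The positive parts vanish. Since $f_h\ge f_{h+1}\ge0$, the potential terms telescope in expectation to at most $2$. So $\mathbb E\sum_hz_h\le66$.

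By (6) and (8), $r_h+P_h\bar V_{h+1}^*\le\bar V_h^*(s_h)+4\kappa\zeta z_h$. Summing proves the first claim.

Now run $\pi^k$, drop the index $k$, and let $z_h=z(s_h,a_h,V_{h+1})$. Let $\tau$ be the first $h$ with $o_1+\dots+o_h>1$, or $H+1$ if there is none. The event $\{\tau>h\}$ is determined before the transition at step $h$. The policy is greedy, so
$$|V_h(s_h)-\bar r-\bar PV_{h+1}|=|\phi(s_h,a_h)^\top\Delta_h|\le o_h+160\kappa\zeta z_h. \tag{14}$$
The functions $V_h$ are nonincreasing in $h$ by construction. Apply Lemma 6 with $v_h=V_{h+1}$ and $x=V_h(s_h)$, and sum over $h<\tau$. For $Z=\mathbb E\sum_{h<\tau}z_h$, this gives
$$Z\le64+64(1+160\kappa\zeta Z)+2.$$
Thus $Z\le260$ when $c$ is small enough.

Next,
$$V_1(s_1)=\mathbb E\Big[\sum_{h<\tau}\big(V_h(s_h)-P_hV_{h+1}\big)+V_\tau(s_\tau)\Big].$$
Rewards are nonnegative and $V_\tau\le\mathbb 1\{\tau\le H\}$. Hence (6), (8) and (14) imply
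$$V_1(s_1)-V_1^\pi(s_1)\le\mathbb E\Big[\sum_{h<\tau}o_h+\mathbb 1\{\tau\le H\}\Big]+164\kappa\zeta Z\le2\mathbb EY+C\kappa\zeta.\qquad∎$$

#### B.4.2 Proof of Lemma 10

Fix $k$, $j$ and $h\in\mathcal H_j$. Use the notation of Appendix B.1 for the pair $(w_h^k,w_{h+1}^k)$.

**A quadratic substitute for the deviation.** Let
$$G(s,a)=\sum_{s',s''}\bar P_{s,a}(s')\bar P_{s,a}(s'')|v(s')-v(s'')|.$$
Then $\mathbb D\le G\le2\mathbb D$. Each column of $\mu$ has $\ell_1$ norm at most $\sqrt d$. So $G=\phi^\top\Theta\phi$ for a matrix $\Theta$ with entries bounded by $d$ in absolute value.

Put $\tilde m=\bar r+G+1/H$, so that $m\le\tilde m\le2m$. Define
$$\ell_\sigma=\sigma\phi^\top\Delta-40\zeta\tilde m.$$
This is a linear function of the lifted feature $\psi$. Its coefficient vector has norm at most $2\big(4\sqrt d+40\zeta(\sqrt d+d^2+1)\big)\le14d^2$. At every state-action pair,
$$|\phi^\top\Delta|\le\ell_{+1}^++\ell_{-1}^++80\zeta m. \tag{15}$$

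**The excess on past data.** Choose $u\in\mathcal N$ within $\epsilon$ of the coefficient vector of $\ell_\sigma$. There are two cases for sample $i$.

- If $u^\top\psi_i\le0$, then $\ell_{\sigma,i}\le\epsilon$.
- If $u^\top\psi_i>0$, then $\sigma\phi_i^\top\Delta\ge\ell_{\sigma,i}\ge-\epsilon$. By (12) and $12\zeta\le1/2$, we get $\bar y_i\ge\ell_{\sigma,i}/2-\epsilon$.

In both cases, $\ell_{\sigma,i}^+\le2\cdot\mathbb 1\{u^\top\psi_i>0\}\bar y_i+3\epsilon$. The pair passes every test, so (9) gives
$$\sum_i\ell_{\sigma,i}^+\le4\beta+2C_1\lambda\mathcal E+3. \tag{16}$$
Sum (15) over the data, and use (6), (9) and (16):
$$\mathcal E\le8\beta+6+4C_1\lambda\mathcal E+160C_1\kappa\zeta(dK+\mathcal E).$$
Choose $c$ so that $164C_1c\le1/2$. Then $\mathcal E\le C(\beta+d\kappa\zeta K)\le CdK$. Substituting this into (9) and (16) gives
$$\sum_i|\phi_i^\top\Delta|\le B,\qquad\sum_i|\ell_{\sigma,i}|\le B,\qquad\sum_i\ell_{\sigma,i}^+\le b,$$
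where $B=C(\beta+d\kappa\zeta K)$ and $b=C\beta$. The bound $b$ has no term linear in $K$.

**Proof of (1).** We have $o_h^k\le|\phi(s_h^k,a_h^k)^\top\Delta_h^k|$. Apply Lemma 5(i) in each segment, with $n=d$ and $\rho=4\sqrt d$. Summing over segments gives $\sum_kY_k\le Cd\iota^2B$. Since $\beta=C_1d^{1.5}\sqrt{K\iota}$, this is (1).

**Proof of (2).** By (15), $o_h^k$ is at most the value of $\ell_{+1}^++\ell_{-1}^+$ at $(s_h^k,a_h^k)$. Apply Lemma 5(ii) to the lifted features for each segment and each sign, with $n=(d+1)^2$ and $\rho=14d^2$. This gives
$$\sum_kY_k\le Cd^2\iota^2\Big(\eta\,d\kappa\zeta K+(5/\eta)^{(d+1)^2}\beta\iota\Big).$$
Taking $\eta=1/(d^3\iota^2)$ gives (2). ∎

## C Lower Bounds

**The construction.** Fix integers $N,M\ge1$ with $2N+1\le d$, and numbers $q,\gamma\in[0,1]$. A state consists of a position $x\in\{0,\dots,2N\}$ and a label $l\in[M]$. The label is drawn uniformly and independently at every step, including the first. Episodes start at position $N$.

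There are three actions, $+1$, $-1$ and *stop*. Stopping pays $x/(2N)$ and moves to position $0$. At positions $0$ and $2N$, every action acts as *stop*. Elsewhere, the actions $\pm1$ pay nothing. In the nominal MDP they move up or down with probability $q/2$ each, and otherwise stay.

Give a move at position $x$ the feature $e_x$, and give *stop* the feature $\frac x{2N}e_{2N}+(1-\frac x{2N})e_0$. Assumptions 1 and 2 hold, and $\bar V_h^*=x/(2N)$ for $h\le H$.

The true MDP depends on a map $\omega:[M]\to\{\pm1\}$. At label $l$, action $a=\pm1$ moves up with probability $q(1+\gamma a\omega(l))/2$ and down with probability $q(1-\gamma a\omega(l))/2$.

Draw $\omega$ uniformly. Except with probability $(KH)^2/M$, no label repeats. When no label repeats, each step uses a fresh uniform sign, so the interaction can be coupled with the nominal MDP. The learner's expected reward per episode is therefore at most $1/2+(KH)^2/M$.

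Suppose that a policy knowing $\omega$ earns at least $1/2+g$. By averaging, some fixed $\omega$ and some fixed initial states give expected regret at least $(g-(KH)^2/M)K$. We may take $M$ as large as we like.

**Proof of Theorem 2.** Take
$$N=\min\big\{\lfloor(d-1)/2\rfloor,\lfloor\sqrt{H-1}\rfloor\big\}\ge\kappa/4,\qquad q=1,\qquad\gamma=\min\{\zeta,1/N\}.$$
Assumption 3 holds. Play $a=\omega(l)$ until the walk reaches an endpoint or has made $N^2$ moves, and then stop. Let $T$ be the number of moves, and let $p_0$ be the probability of reaching an endpoint.

Each move increases $(x-N)^2$ by at most $1+2\gamma N\le3$ in expectation. Hence $N^2p_0\le3\mathbb ET$. Also $\mathbb ET\ge N^2(1-p_0)$, so $\mathbb ET\ge N^2/4$. The expected reward is $1/2+\gamma\mathbb ET/(2N)$. Thus
$$g\ge\gamma N/8\ge\min\{\kappa\zeta,1\}/32.\qquad∎$$

**Tightness in Theorem 3.** Run the same policy with $\gamma=0$ and $H\ge d^2$. Each move has deviation $1/(2N)$. The expected total deviation is at least $N/8\ge d/32$, while the initial value is $1/2$. ∎

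**Proof of Corollary 1.** Assume $\xi>0$, and let $X=|P_{h,s,a}/\bar P_{s,a}-1|$ and $\zeta=\xi H^{1/p}$. For finite $p$,
$$\bar P_{s,a}(X-\zeta)^+\le\bar P_{s,a}X^p/\zeta^{p-1}\le\xi^p/\zeta^{p-1}=\zeta/H.$$
For $p=\infty$ the left side is zero. So Assumption 3 holds and Theorem 1 applies.

For the lower bound, take $N=1$, $q=1/H$ and $\gamma=\min\{\xi H^{1/p},1\}$. The $L^p$ error is at most $\gamma H^{-1/p}\le\xi$. Play $a=\omega(l)$ for $H-1$ steps and then stop. The position changes during these steps with probability $1-(1-1/H)^{H-1}\ge1/2$. Given that it changes, the expected reward is $(1+\gamma)/2$. Hence $g\ge\gamma/4$. ∎
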